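\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\usetikzlibrary{arrows,automata,positioning}
\tikzset{
  >=stealth,
  game/.style={semithick, initial text=,
               every state/.style={minimum size=7mm, inner sep=1pt, font=\small}},
  eve/.style={state},
  adam/.style={state, rectangle},
  c1/.style={fill=orange!45},
  c2/.style={fill=cyan!40},
  c3/.style={fill=green!45},
  c4/.style={fill=violet!35},
}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

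\newcommand{\VE}{V_{\mathrm{E}}}
\newcommand{\VA}{V_{\mathrm{A}}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\Attr}{\operatorname{Attr}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\memE}{\operatorname{mem}_{\mathrm{E}}}
\newcommand{\memA}{\operatorname{mem}_{\mathrm{A}}}
\newcommand{\set}[1]{\{#1\}}

\title{Eve's and Adam's Memory in Generalized Reachability Games with Target Sets of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Eve wins a generalized reachability game if she can force a visit to each of $k$ target sets against her opponent Adam.
Both players may need about $2^k$ memory states, but the known examples use target sets that grow with~$k$.
We determine the exponential growth rate of Eve's worst-case memory for every fixed bound on the size of the target sets.
For size two, where it was known to lie between about $2^{k/2}$ and $2^k$, her worst-case memory is $3^{k/3}$ up to a polynomial factor, and exactly $2^{\lfloor k/2 \rfloor}$ on acyclic arenas.
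For size three, on arenas with cycles, it is already $2^{k-o(k)}$.
The upper bounds come from a structure theorem: with target sets of size at most two, Eve's winning region is the attractor of at most two vertices.
We also show that Adam can need $2^{k-o(k)}$ states on acyclic arenas with target sets of size at most~$777$.
Finally, under the Strong Exponential Time Hypothesis, the base~$2$ in the running time of the standard algorithm is optimal already for target sets of size three.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{generalized reachability game} is played by Eve and Adam on a finite directed graph with $k$ distinguished sets of vertices, the target sets.
The players build a path together, and Eve's goal is that this path meets all $k$ sets.
Fijalkow and Horn~\cite{FH10} observed that it is enough to keep track of the target sets met so far.
This gives an algorithm that takes time $2^k$ times a polynomial, and winning strategies with at most $2^k$ memory states.
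They also determined the worst case exactly: it is $2^k-1$ states for Eve and $\binom{k}{\lfloor k/2\rfloor}$ states for Adam (see also~\cite{BFH26}).

The games that attain these bounds have target sets whose size grows with~$k$.
In search of easier subclasses, Fijalkow and Horn therefore bounded this size.
For size one, $k$ states suffice for Eve and two for Adam.
For size two, they gave a game in which Eve needs $2^{\lfloor k/2\rfloor+1}-1$ states, and a game due to L\"oding in which Adam needs four.
Neider~\cite{Nei26} recently raised the latter number to six, and to three on acyclic arenas.
He also pointed out that the theory behind the general upper bound for Adam~\cite{CFH14} takes no account of how large the target sets are or what the arena looks like.
This leads to the question that we study: how much memory do the players save if the target sets are small, or if the arena is acyclic as well?

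\paragraph{Contributions.}
We determine the growth rate of Eve's memory for every size bound, and that of Adam's memory for all but finitely many size bounds.
Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
player & size at most & arenas & worst-case memory & reference \\
\midrule
Eve  & $1$ & all & $k$ & \cite{FH10} \\
     & $2$ & acyclic & $2^{\lfloor k/2\rfloor}$ & Theorem~\ref{thm:acyclic} \\
     & $2$ & all & between $3^{\lfloor k/3\rfloor}$ and $O(k^4\,3^{k/3})$ & Theorem~\ref{thm:cyclic} \\
     & $3$ & all & $2^{k-O(\sqrt{k}\log k)}$ & Theorem~\ref{thm:three} \\
     & unbounded & all & $2^k-1$ & \cite{FH10} \\
\midrule
Adam & $3$ & acyclic & at least $3^{k/3-O(\sqrt{k})}$ & Example~\ref{ex:adam-three} \\
     & $777$ & acyclic & $2^{k-O(\sqrt{k}\log k)}$ & Theorem~\ref{thm:adam} \\
     & unbounded & all & $\binom{k}{\lfloor k/2\rfloor}$ & \cite{FH10} \\
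\bottomrule
\end{tabular}
\caption{The number of memory states that the winner of a game with $k$ target sets needs in the worst case.}
\label{tab:results}
\end{table}

First, Section~\ref{sec:regions} describes the winning regions for target sets of size at most two.
However many target sets there are, Eve's winning region is the attractor of at most two vertices.
In particular, the $2^k$ subfamilies of the target sets have only $O(k^2)$ different winning regions.

Second, Section~\ref{sec:two} uses this description to determine Eve's memory for size two.
It is exactly $2^{\lfloor k/2\rfloor}$ on acyclic arenas, and $3^{k/3}$ up to a polynomial factor on arbitrary arenas.
So neither the lower nor the upper bound of Fijalkow and Horn has the right base.

Third, Section~\ref{sec:three} shows that the saving ends there.
With target sets of size three, Eve can need $2^{k-o(k)}$ states.
The growth rate of her memory is thus $1$ for size one, $\sqrt[3]{3}$ for size two, and $2$ for every larger size.
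A similar construction shows that, under the Strong Exponential Time Hypothesis, no algorithm solves the games of size three in time $(2-\varepsilon)^k$ times a polynomial.
Both constructions use cycles.

Fourth, Section~\ref{sec:adam} turns to Adam.
He can need $2^{k-o(k)}$ states even if the arena is acyclic and every target set has at most $777$ vertices.
Hence, these two restrictions together do not lower the growth rate of the general bound.
The point is that one fixed size suffices, and we have not tried to optimize it.
This paper does not treat Adam's memory for size two or the complexity of deciding the winner for size two.

\paragraph{How the results were obtained.}
The upper bounds start from a majority vote among strategies.
Given three strategies, Eve can play so that she visits every vertex that lies on two of three plays, one for each strategy.
If all three plays meet a set of size two, then so does hers.
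It follows that the sets of targets she has to remember are independent sets of certain graphs, and the number $3^{k/3}$ is the bound of Moon and Moser~\cite{MM65} on maximal independent sets.
For the lower bounds beyond size two, we arrange the target sets in a grid.
Two vertices per set, one for its row and one for its column, are then enough to test whether it has been met.
No computation was used, and the proofs have not been machine-checked.

\paragraph{Related work.}
The closest works are~\cite{FH10,BHP25,BFH26,Nei26}.
Fijalkow and Horn reduce the games of size two in which only Eve moves to 2-SAT.
It is classical that a relation closed under a majority operation is determined by its binary projections~\cite{BP75,JCC98}, and such operations have been applied to strategies in quantified constraint satisfaction~\cite{Che08}.
There, all plays pass the same variables in the same order, whereas our three plays may separate and meet again in any order.

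The game of Example~\ref{ex:three} and its analysis develop the flower-shaped game of~\cite{CHH11,FH10}.
Encoding groups of variables by blocks of slightly larger size is a standard device in fine-grained reductions~\cite{CDL16}.
Conditional lower bounds for some polynomial-time problems with several targets appear in~\cite{CDHS18}.
The construction of Section~\ref{sec:adam} borrows two ideas from coding theory: a short check word records the weight of a long one~\cite{Ber61,Knu86}, and storage that cannot be erased is written twice~\cite{RS82}.

\section{Preliminaries}
\label{sec:prelims}

Our terminology follows~\cite{Nei26}, and the standard facts below can be found in~\cite{Zie98,FH10}.
We write $[k]=\set{1,\dots,k}$, and logarithms are to base two.

\subsection{Arenas, Games and Strategies}

\begin{definition}[Arena]
An \emph{arena} $\arena=(V,\VE,\VA,E)$ is a finite directed graph $(V,E)$ in which every vertex has a successor, together with a partition of $V$ into Eve's vertices~$\VE$ and Adam's vertices~$\VA$.
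\end{definition}

We write $u\to v$ for an edge.
A \emph{path} is finite and may repeat vertices, and a \emph{play} is its infinite counterpart.
A \emph{sink} is a vertex that is its own only successor.
The arena is \emph{acyclic} if it has no cycles apart from the loops at sinks.
In our constructions, a vertex belongs to Eve unless we say otherwise.

\begin{definition}[Generalized reachability game]
A \emph{game} $\game=(\arena,s,F_1,\dots,F_k)$ consists of an arena, an initial vertex~$s$ and \emph{target sets} $F_1,\dots,F_k\subseteq V$.
The numbers $i\in[k]$ are the \emph{colors}, and the vertices of $F_i$ \emph{have color~$i$}.
A play from $s$ is won by Eve if it visits all colors, and by Adam if it does not.
\end{definition}

A path from $s$ is a \emph{finite play}.
A \emph{strategy} of a player assigns a successor to every path that ends in a vertex of this player.
A path or play is \emph{consistent} with the strategy if the player always moves as prescribed, and the strategy is \emph{winning} if the player wins all consistent plays from~$s$.
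In every game, exactly one player has a winning strategy.

For a set~$U$ of colors, let $F_U=\bigcup_{i\in U}F_i$.
Let $W(U)$ be the set of vertices from which Eve can force a visit to every color of~$U$, where the first vertex counts as visited.
Thus $W(\emptyset)=V$, and $W(U)$ shrinks as $U$ grows.

The \emph{attractor} $\Attr(P)$ of a set $P\subseteq V$ consists of the vertices from which Eve can force a visit to~$P$.
She can do so by an \emph{attractor strategy}, whose moves depend only on the current vertex and which keeps the play in $\Attr(P)$ until it reaches~$P$.
The complement~$D$ of an attractor is a \emph{trap}: Eve has no edge that leaves~$D$, and Adam can always stay in~$D$.
A nonempty trap induces a \emph{subgame} with the target sets $F_i\cap D$, and we write $W_D(U)$ for the sets $W(U)$ of this subgame.
We use three simple facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $P\subseteq W(U)$, then $\Attr(P)\subseteq W(U)$. In particular, $V\setminus W(U)$ is a trap.
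\item If $v\in W(U)$ has color~$i$, then $v\in W(U\cup\set{i})$.
\item If $D$ is a trap, then $W(U)\cap D\subseteq W_D(U)$. Equality holds if $V\setminus D\subseteq W(U)$.
\end{enumerate}
The inclusion in (F3) holds because the subgame restricts only Adam.
For the equality, Eve plays as in the subgame and starts afresh if Adam leaves~$D$.

\subsection{Memory}

\begin{definition}[Strategy with memory~\cite{DJW97}]
A \emph{strategy with memory} consists of a finite set~$M$ of \emph{memory states}, an initial state, an update function $\mu\colon M\times E\to M$ and a next-move function~$\nu$.
The state is updated by $\mu$ along every edge of the play.
At a vertex~$v$ of the player and in state~$q$, the player moves to the successor $\nu(v,q)$.
\end{definition}

If Eve wins $\game$, then $\memE(\game)$ is the least number of memory states of a winning strategy of hers.
We define $\memA(\game)$ in the same way for Adam.

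Two transformations leave the winner, the winner's memory and acyclicity unchanged (compare~\cite{Nei26}).
The first is \emph{padding}, which adds a color with the target set~$\set{s}$.
The second replaces a vertex that has several colors by a chain of vertices with one color each; the updates along the chain can be merged into one.
It does not change the sizes of the target sets.
So we may give a vertex several colors in our examples, and assume disjoint target sets in our upper bounds.

\section{Winning Regions for Target Sets of Size Two}
\label{sec:regions}

Throughout this section, the target sets are pairwise disjoint and have at most two vertices.
We call a set of colors \emph{small} if it has at most two elements.
We first show that colors with a single vertex can be checked two at a time, even in the presence of any number of colors with two vertices.

\begin{lemma}[Majority]
\label{lem:majority}
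Let $K$ and $X$ be sets of colors with $|F_i|\le 1$ for all $i\in X$.
If $v\in W(K\cup Y)$ for every small $Y\subseteq X$, then $v\in W(K\cup X)$.
\end{lemma}

\begin{proof}
We use induction on $|X|$, and there is nothing to prove if $X$ is small.
Otherwise, choose distinct colors $i_1,i_2,i_3\in X$ and let $U_j=K\cup(X\setminus\set{i_j})$.
By induction, Eve has a strategy~$\sigma_j$ that visits all colors of $U_j$ from~$v$.
A \emph{$j$-path} is a path from $v$ that is consistent with~$\sigma_j$.
It is \emph{complete} if it visits all colors of~$U_j$.

Eve plays in rounds.
Besides the real play against Adam, she keeps a $j$-path~$\pi_j$ for each $j\in\set{1,2,3}$, which she may shorten or extend as she likes.
At the start of each round, the following holds.
\begin{enumerate}[label=(I\arabic*)]
\item The real play has visited every vertex that lies on two of the three paths.
\item Two of the paths end in the current vertex of the real play, and the remaining one is complete.
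\end{enumerate}
Initially, $\pi_1$ and $\pi_2$ consist of $v$ alone, and $\pi_3$ is any complete $3$-path.

\medskip
\noindent\textit{One round.}
By symmetry, let $\pi_1$ and $\pi_2$ end in the current vertex, and let $\pi_3=w_1\cdots w_m$ be complete.
A vertex is \emph{fresh} if the real play has not visited it at the start of the round.
For $j\in\set{1,2}$ and $0\le t\le m$, we say that $\pi_j$ is \emph{blocked at~$t$} if every complete $j$-path with prefix $\pi_j$ contains a fresh vertex of $\pi_{3-j}$ or of $w_1\cdots w_t$.
Let $t_j$ be the least such~$t$, and let $t_j=\infty$ if there is none.
Again by symmetry, assume $t_1\le t_2$.

Eve now follows $\sigma_1$ as if the history were~$\pi_1$, and appends the moves of the real play to~$\pi_1$.
Let $\pi_1'$ be the growing path.
She stops as soon as one of the following cases occurs, taking the first that applies.
\begin{enumerate}
\item \emph{The current vertex is a fresh vertex of $\pi_2$.}
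Let $\pi_2'$ be a prefix of $\pi_2$ that ends in this vertex, and let $\pi_3'=\pi_3$.
\item \emph{The current vertex is a fresh vertex $w_t$ with $t\le t_1$.}
As $t-1<t_2$, the path $\pi_2$ is not blocked at $t-1$.
So there is a complete $2$-path~$\pi_2'$ that contains no fresh vertex of $\pi_1$ or of $w_1\cdots w_{t-1}$.
Let $\pi_3'=w_1\cdots w_t$.
\item \emph{The path $\pi_1'$ is complete.}
It contains no fresh vertex of $\pi_2$ and no fresh $w_t$ with $t\le t_1$.
For its old part this follows from (I1), and for its new part from the fact that the first two cases have not occurred.
Hence $t_1=\infty$, and so $t_2=\infty$.
Let $\pi_2'$ be a complete $2$-path that contains no fresh vertex of $\pi_1$ or of $\pi_3$, and let $\pi_3'=\pi_3$.
\end{enumerate}
One of the cases occurs after finitely many moves, because $\sigma_1$ eventually completes~$\pi_1'$.

The new paths satisfy (I1).
Indeed, let $u$ be a vertex that the real play has still not visited.
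Then $u$ is fresh, and if it lies on $\pi_1'$, it lies on~$\pi_1$.
Since $\pi_3'$ is a prefix of~$\pi_3$, the vertex~$u$ does not lie on both $\pi_1'$ and~$\pi_3'$.
In the first case, the same argument covers~$\pi_2'$.
In the other two cases, $\pi_2'$ avoids all fresh vertices of $\pi_1$ and $\pi_3'$ except possibly the current vertex, which is not~$u$.

\medskip
\noindent\textit{The last round.}
In the first two cases, (I2) holds again and the real play has visited a new vertex.
So the third case occurs within $|V|$ rounds.
Then all three paths are complete.
A color of $K$ is visited by all three and has at most two vertices.
A color of $X$ is visited by at least two of them and has at most one vertex.
Either way, two paths share a vertex of this color, and the real play has visited it by~(I1).
\end{proof}

The lemma has the following consequence for the winning regions.

\begin{theorem}
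\label{thm:region}
Suppose that all target sets have at most two vertices.
If $U$ and $W(U)$ are nonempty, then $W(U)=\Attr(P)$ for a set $P\subseteq F_U$ of one or two vertices.
\end{theorem}

\begin{proof}
Let $Z=W(U)$.
As $Z$ is nonempty, so is $F_i$ for every $i\in U$.
If $F_i\subseteq Z$ for some $i\in U$, then $Z\subseteq\Attr(F_i)\subseteq Z$ by (F1), and we take $P=F_i$.

Otherwise, the trap $D=V\setminus Z$ is nonempty.
Let $K$ be the set of colors in $U$ that have no vertex in~$Z$, and let $X=U\setminus K$.
Every color of $X$ has one vertex in $Z$ and one in~$D$.
By (F3), we have $W_D(K\cup X)=\emptyset$.
Add to the subgame on $D$ an uncolored vertex of Eve with an edge to every vertex of~$D$.
Lemma~\ref{lem:majority}, applied at this vertex, yields a small set $Y\subseteq X$ with $W_D(K\cup Y)=\emptyset$.
In particular, $K\cup Y$ is nonempty.

The set $P=Z\cap F_Y$ has at most two vertices, and $\Attr(P)\subseteq Z$ by (F1).
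Suppose that some $v\in Z$ lies outside $\Attr(P)$.
From~$v$, Adam can avoid $P$ for as long as the play stays in~$Z$, and during this time no color of $K\cup Y$ is visited.
If the play ever enters~$D$, he keeps it there and avoids a color of $K\cup Y$, which he can do since $W_D(K\cup Y)=\emptyset$.
So Eve misses a color of~$U$, a contradiction.
Hence $Z=\Attr(P)$, and $P$ is nonempty because $Z$ is.
\end{proof}

Neither proof has used that the target sets are disjoint.
We also need a variant of Lemma~\ref{lem:majority} in which the colors of $X$ may have a second vertex, provided that Eve can start from it.

\begin{lemma}
\label{lem:pairs}
Let $Z\subseteq V$, and let $K$ and $X$ be sets of colors such that every color of $X$ has a vertex in~$Z$.
If $Z\subseteq W(K\cup Y)$ for every small $Y\subseteq X$, then $Z\subseteq W(K\cup X)$.
\end{lemma}

\begin{proof}
We use induction on $|X|$ and may assume that $X$ is not small.
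Let $P=Z\cap F_X$.
A vertex $p\in P$ of color $i\in X$ lies in $W(K\cup(X\setminus\set{i}))$ by induction, and so in $W(K\cup X)$ by (F2).
Thus $\Attr(P)\subseteq W(K\cup X)$ by (F1).

It remains to consider a vertex $v\in Z$ in the trap $D=V\setminus\Attr(P)$.
By (F3), we have $v\in W_D(K\cup Y)$ for every small $Y\subseteq X$.
In the subgame on~$D$, every color of $X$ has at most one vertex.
So Lemma~\ref{lem:majority} gives $v\in W_D(K\cup X)$, and the equality in (F3) gives $v\in W(K\cup X)$.
\end{proof}

\section{Eve's Memory for Target Sets of Size Two}
\label{sec:two}

We treat acyclic arenas first (Example~\ref{ex:acyclic} and Theorem~\ref{thm:acyclic}) and arbitrary arenas afterwards (Example~\ref{ex:cyclic} and Theorem~\ref{thm:cyclic}).
The first example is an acyclic version of a game of Fijalkow and Horn~\cite[Fig.~4]{FH10}.

\begin{example}[Eve needs $2^m$ memory states; $k=2m$, acyclic]
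\label{ex:acyclic}
The target sets are $F_i=\set{a_i,b_i}$.
For $j=1,\dots,m$ in turn, Adam chooses whether the play passes $a_{2j-1}$ or $a_{2j}$.
The play then reaches a vertex~$x$.
For $j=1,\dots,m$ in turn, Eve chooses whether it passes $b_{2j-1}$ or $b_{2j}$, and then it ends in a sink.
\end{example}

In this game, each binary choice of Adam uses up two colors.
Theorem~\ref{thm:region} implies that he can do no better on any acyclic arena.

\begin{theorem}
\label{thm:acyclic}
Among the acyclic games~$\game$ with $k$ target sets of size at most two that Eve wins, the maximum of $\memE(\game)$ is $2^{\lfloor k/2\rfloor}$.
\end{theorem}

\begin{proof}
\textit{Fewer states do not suffice.}
In Example~\ref{ex:acyclic}, Eve wins exactly if she takes from each pair the color that Adam left out.
From $x$ on, only she moves, so her memory state at $x$ determines Adam's $m$ choices.
Hence she needs $2^m$ states.
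For odd~$k$, we pad the game.

\medskip
\noindent\textit{This many states suffice.}
We assume disjoint target sets and prove the following by induction on~$|U|$, for all acyclic arenas at once.
If $d$ colors of $U$ have two vertices, then there are update and next-move functions on at most $2^{\lfloor d/2\rfloor}$ states with which Eve visits all colors of $U$ from every $v\in W(U)$, provided that she starts in a suitable state~$q_v$.

This is trivial if $U$ or $Z=W(U)$ is empty.
Otherwise, let $D=V\setminus Z$.
If $F_i\subseteq Z$ for some $i\in U$, let $P=F_i$, and if not, let $P$ be given by Theorem~\ref{thm:region}.
In both cases, $Z=\Attr(P)$.
Let $I\subseteq U$ be the set of colors of the vertices in~$P$.
For $i\in I$, apply the induction hypothesis to the subgame on $D$ and the set $U\setminus\set{i}$, and let $M_i$ be the resulting set of states (a single state if $D$ is empty).
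Our set of states is the disjoint union of the sets~$M_i$.

If $|I|=1$, this set is small enough.
If $|I|=2$, then no target set of a color in $U$ lies inside~$Z$, so both colors of $I$ have one vertex in $Z$ and one in~$D$.
Hence, at most $d-2$ colors of $U$ have two vertices in the subgame, and there are at most $2\cdot 2^{\lfloor (d-2)/2\rfloor}=2^{\lfloor d/2\rfloor}$ states.

On $Z\setminus P$, Eve follows the attractor strategy for~$P$.
Consider a vertex $p\in P$ of color~$i$.
It lies in $W(U\setminus\set{i})$ and has no color of $U\setminus\set{i}$.
So all its successors lie in $W(U\setminus\set{i})$ if it belongs to Adam, and Eve can move to such a successor if it belongs to her, which she does.
If the successor~$u$ lies in~$D$, then $u\in W_D(U\setminus\set{i})$ by (F3), and the update along $p\to u$ sets the memory to the state $q_u\in M_i$.
Inside $D$ and in a state of~$M_i$, Eve uses the update and next-move functions of~$M_i$.

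Take a consistent play from~$Z$.
If its sink lies in~$Z$, then this sink has every color of~$U$.
Otherwise, the play leaves $Z$ for a last time, necessarily from a vertex of~$P$, say of color~$i$.
From then on, it follows the strategy of $M_i$ in the subgame and visits all colors of $U\setminus\set{i}$.
\end{proof}

On a cyclic arena, this strategy can fail, because Adam may lead the play back to $Z$ forever.
In fact, cycles change the growth rate.

\begin{figure}[t]
\centering
\begin{tikzpicture}[game]
  \node[eve, initial above] (h) at (0,0) {$h$};
  \node[adam] (p12) at (-1.8,1.2)  {$c_{12}$};
  \node[adam] (p13) at (-1.8,0)    {$c_{13}$};
  \node[adam] (p23) at (-1.8,-1.2) {$c_{23}$};
  \node[eve,c1] (a1) at (-3.9,1.2)  {$a_1$};
  \node[eve,c2] (a2) at (-3.9,0)    {$a_2$};
  \node[eve,c3] (a3) at (-3.9,-1.2) {$a_3$};
  \foreach \y in {1.2,0,-1.2} \node[font=\small] at (-4.8,\y) {$h \leftarrow$};
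  \node[eve] (x) at (1.6,0) {$x$};
  \node[eve,c1] (b1) at (3.2,1.2)  {$b_1$};
  \node[eve,c2] (b2) at (3.2,0)    {$b_2$};
  \node[eve,c3] (b3) at (3.2,-1.2) {$b_3$};
  \node[eve] (t) at (4.8,0) {$\bot$};
  \path[->]
    (h) edge (p12) (h) edge (p13) (h) edge (p23) (h) edge (x)
    (p12) edge (a1) (p12) edge (a2) (p13) edge (a1) (p13) edge (a3)
    (p23) edge (a2) (p23) edge (a3)
    (x) edge (b1) (x) edge (b2) (x) edge (b3)
    (b1) edge (t) (b2) edge (t) (b3) edge (t)
    (t) edge[loop right] (t);
\end{tikzpicture}
\caption{The game of Example~\ref{ex:cyclic} for $m=1$.
Adam owns the squares, and every vertex~$a_i$ has an edge back to~$h$.}
\label{fig:cyclic}
\end{figure}

\begin{example}[Eve needs $3^m$ memory states; $k=3m$]
\label{ex:cyclic}
The colors are divided into $m$ triples, and $F_i=\set{a_i,b_i}$.
The initial vertex is~$h$.
For any two colors $i,j$ of the same triple, there is a vertex~$c_{ij}$ of Adam with the edges $h\to c_{ij}$, $c_{ij}\to a_i$ and $c_{ij}\to a_j$.
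Every $a_i$ leads back to~$h$.
Eve can also move from $h$ to a vertex~$x$.
From there, she passes one vertex~$b_i$ of her choice for each triple in turn, and the play ends in a sink (Figure~\ref{fig:cyclic}).
\end{example}

Eve wins by offering every pair once.
Afterwards, at most one color of each triple is unvisited, and she collects these colors after~$x$.
So the unvisited colors form an independent set in a disjoint union of triangles.
The upper bound shows that something similar happens in every game.
It uses the theorem of Moon and Moser~\cite{MM65} that a graph with at most $k$ vertices has at most $3^{k/3}$ maximal independent sets.

\begin{theorem}
\label{thm:cyclic}
If Eve wins a game~$\game$ with $k$ target sets of size at most two, then $\memE(\game)=O(k^4\,3^{k/3})$.
For every~$k$, there is such a game with $\memE(\game)\ge 3^{\lfloor k/3\rfloor}$.
\end{theorem}

\begin{proof}
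\textit{The lower bound.}
Fix a winning strategy of Eve in Example~\ref{ex:cyclic}, and let $T$ contain one color of each triple.
Adam can answer every offer by a color outside~$T$.
Against these answers, Eve has to move to $x$ at some point and then pass exactly the vertices $b_i$ with $i\in T$.
So her memory state at $x$ determines~$T$, and she has at least $3^m$ states.
Padding covers the other values of~$k$.

\medskip
\noindent\textit{The memory states for the upper bound.}
We assume disjoint target sets and $k\ge 1$.
A \emph{region} is the attractor of one or two colored vertices, so there are $O(k^2)$ regions.
For a region~$Z$, let $K_Z$ be the set of colors without a vertex in~$Z$.
We call a small set $Y\subseteq[k]\setminus K_Z$
\begin{itemize}
\item \emph{forbidden in $Z$} if $Z\not\subseteq W(K_Z\cup Y)$, and
\item \emph{enforceable in $Z$} if $\Attr(Z\cap F_Y)=Z$.
\end{itemize}
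List the enforceable sets as $Y^Z_1,\dots,Y^Z_{m(Z)}$, where $m(Z)=O(k^2)$.
For $0\le t\le m(Z)$, a set of colors is \emph{$(Z,t)$-free} if it has no subset that is forbidden in $Z$ or is one of $Y^Z_1,\dots,Y^Z_t$.

The memory states are a final state and the triples $(Z,t,U)$ in which $U$ is an inclusion-maximal $(Z,t)$-free set.
All excluded subsets are small.
So the $(Z,t)$-free sets, if there are any, are the independent sets of a graph: delete the colors that are excluded on their own, and take the remaining excluded pairs as edges.
By the theorem of Moon and Moser, there are $O(k^4\,3^{k/3})$ states.

\medskip
\noindent\textit{The strategy.}
In state $(Z,t,U)$, Eve maintains the following invariant: the play so far lies in~$Z$, and $U$ contains all colors not visited so far.
The invariant is preserved if $U$ is enlarged.

We first describe how she \emph{opens} a nonempty set~$U$ that contains all unvisited colors, when the play so far lies in $Z=W(U)$.
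By Theorem~\ref{thm:region}, the set~$Z$ is a region.
The colors of $K_Z$ are unvisited, so $K_Z\subseteq U$.
For every $Y\subseteq U$ we thus have $Z=W(U)\subseteq W(K_Z\cup Y)$, which shows that $U$ is $(Z,0)$-free.
Eve enters a state $(Z,0,U')$ with $U'\supseteq U$.
She starts the game by opening~$[k]$.

In a state $(Z,t,U)$ with $t<m(Z)$, let $Y=Y^Z_{t+1}$.
Eve follows the attractor strategy for $Z\cap F_Y$, which keeps the play in~$Z$.
After finitely many moves, possibly none, the play is at a vertex of some color $i\in Y$.
The set $U\setminus\set{i}$ is $(Z,t+1)$-free and contains all unvisited colors.
Eve enters a state $(Z,t+1,U')$ with $U'\supseteq U\setminus\set{i}$.

Now consider a state $(Z,m(Z),U)$.
If $U$ is empty, then all colors have been visited, and Eve enters the final state.
Otherwise, Lemma~\ref{lem:pairs} with $K=K_Z$ and $X=U\setminus K_Z$ gives $Z\subseteq W(U)$, because $U$ has no forbidden subset.
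This inclusion is strict.
Indeed, if $Z=W(U)$, then the colors of the set~$P$ from Theorem~\ref{thm:region} would form an enforceable subset of~$U$.
So Eve opens~$U$ and thereby passes to a strictly larger region.

Every change to a non-final state enlarges the region, or keeps it and increases~$t$.
Hence, the final state is reached and Eve wins.
Once the choices of the supersets~$U'$ are fixed, every change depends only on the current state and the current vertex.
So the changes that are due at a vertex can be merged into the update along the edge into it, or into the initial state at the start of the play.
\end{proof}

\section{Target Sets of Size Three}
\label{sec:three}

In the remaining games, almost all colors are \emph{grid colors} $(j,p)\in[R]\times[B]$, where $j$ is the \emph{row} and $p$ the \emph{column}.
There may also be some \emph{key colors}, which record choices of the players.
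The games end in a gadget that lets Eve win exactly if the colors visited before have a prescribed property.

We describe the property by a Boolean circuit~$\varphi$ of fan-in at most two, with one input for each row, each column and each key color.
Thus $\varphi$ accepts or rejects triples $(J,C,Q)$, where $J$ is a set of rows, $C$ a set of columns and $Q$ a set of key colors.
Its \emph{size} is the number of its inputs and gates.
The gadget is based on the reduction from quantified Boolean formulas in~\cite{FH10}.

\begin{lemma}[Checker]
\label{lem:checker}
For every such circuit~$\varphi$ of size~$N$, one can construct in polynomial time an acyclic arena, the \emph{checker} for~$\varphi$, in which only Eve moves.
It has two vertices of each grid color, one vertex of each key color, and $O(N)$ new colors with at most three vertices each.
Suppose that a play enters the checker after visiting the set~$S$ of grid and key colors, and no new color.
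Then Eve can visit all remaining colors if and only if $\varphi$ accepts a triple $(J,C,Q)$ with $J\times C\subseteq S$ and $Q\subseteq S$.
\end{lemma}

\begin{proof}
Take one variable for every input and every gate.
There are $O(N)$ clauses with at most three literals which state that all gates are evaluated correctly and that the output is true.
For each variable~$\xi$ in turn, Eve passes one of two vertices $\xi$ and $\neg\xi$, and then the play ends in a sink.
Every clause is a new color, whose vertices are its literals.
If $\rho_j$ and $\kappa_p$ are the inputs for row~$j$ and column~$p$, then the vertices $\neg\rho_j$ and $\neg\kappa_p$ get the color $(j,p)$.
A key color is given to the negative literal of its input.

A path through the checker is an assignment.
Let $(J,C,Q)$ describe its true inputs.
The path visits all new colors if and only if it is the computation of $\varphi$ on this triple and $\varphi$ accepts.
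The other colors that it misses are exactly those in $J\times C$ and in~$Q$.
\end{proof}

The checker leaves one vertex per grid color for the rest of the game.

\begin{example}[Eve needs $\binom{2m}{m}^R$ memory states; size three]
\label{ex:three}
The grid has $R$ rows and $B=2m$ columns, and there are no key colors.
At the initial vertex~$h$, Adam chooses a row~$j$ by moving to a vertex~$e_j$.
There, Eve has two kinds of moves.
She can \emph{offer} a set $Y$ of $m$ columns by moving to a vertex $c_{j,Y}$ of Adam.
He then chooses $p\in Y$, and the play returns to $h$ through the vertex $a_{j,p}$ of color $(j,p)$.
Or she can enter the checker for a circuit that accepts exactly if $J\ne\emptyset$ and $|C|>m$.
\end{example}

Counting is possible with circuits of linear size, so the game has $RB+O(R+B)$ colors.
Each has at most three vertices.
By Lemma~\ref{lem:checker}, Eve wins in the checker if and only if some row has more than $m$ visited colors.
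Since Adam chooses the row, she has to be ready with the right offer in all rows at once.

\begin{theorem}
\label{thm:three}
For every~$k\ge 2$, there is a game~$\game$ with $k$ target sets of size at most three that Eve wins and in which $\memE(\game)\ge 2^{k-O(\sqrt{k}\log k)}$.
\end{theorem}

\begin{proof}
\textit{Eve wins the game of Example~\ref{ex:three}.}
At~$e_j$, she enters the checker if row~$j$ has more than $m$ visited colors.
Otherwise, she offers $m$ columns whose colors in this row are unvisited.
Every offer yields a new color, so she eventually enters the checker and wins.

\medskip
\noindent\textit{She needs many states.}
Fix a winning strategy with the set~$M$ of states.
For $q\in M$, let $\nu_j(q)=\nu(e_j,\mu(q,(h,e_j)))$ be her reply if Adam chooses row~$j$ in state~$q$.
Let $T_1,\dots,T_R$ be sets of $m$ columns.
We claim that some state~$q$ satisfies
\[
\nu_j(q)=c_{j,[B]\setminus T_j}\qquad\text{for all } j\in[R].
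\]
If not, then at every visit of $h$ Adam can choose a row~$j$ for which the equation fails in the current state.
Eve either enters the checker or offers a set that meets~$T_j$, and in the second case Adam answers by a column of~$T_j$.
Outside the checker, no row ever gets more than $m$ visited colors.
So Eve loses, whether or not she enters the checker.
This proves the claim.

Different tuples $(T_1,\dots,T_R)$ require different states, and hence
\[
|M|\ \ge\ \binom{B}{m}^{R}\ \ge\ 2^{RB-R\log(B+1)}.
\]
For large~$k$, choose $R=B=\sqrt{k}-O(1)$ such that the game has at most $k$ colors, and pad it.
\end{proof}

The same gadgets show that target sets of size three save no time either.
The \emph{Strong Exponential Time Hypothesis}~\cite{IP01} states that for every $\varepsilon>0$ there is a~$w$ such that satisfiability of CNF formulas with $n$ variables and at most $w$ literals per clause cannot be decided in time $O((2-\varepsilon)^n)$.

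\begin{theorem}
\label{thm:seth}
Assume the Strong Exponential Time Hypothesis, and let $0<\varepsilon<1$.
Then no algorithm decides the winner of the games~$\game$ with $k$ target sets of size at most three in time $(2-\varepsilon)^k\,|\game|^{O(1)}$.
\end{theorem}

\begin{proof}
Fix $w$ and an even constant $B=2m$.
Let $\psi$ be a CNF formula with $n$ variables and at most $w$ literals per clause.
We may assume that it has a clause that is not a tautology.
In our game, Adam chooses an assignment and Eve names a clause that it falsifies.

\medskip
\noindent\textit{The game.}
Let $H$ be the family of $m$-element subsets of~$[B]$, and let $g=\lfloor\log|H|\rfloor=B-O(\log B)$.
Divide the variables into $R=\lceil n/g\rceil$ groups of at most $g$ variables, one for each row.
For each group, fix a map from $H$ onto its assignments.
A \emph{refutation} is a pair $(\mathbf{j},\mathbf{Y})\in[R]^w\times H^w$ for which $\psi$ has a clause with the following property: each of its literals belongs to some group~$j_t$ and is false under the assignment that $Y_t$ encodes for this group.

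At the initial vertex~$h$, Eve can choose a row~$j$ and offer $m+1$ columns.
Adam picks one of them, say~$p$, and the play returns to $h$ through the vertex $a_{j,p}$ of color $(j,p)$.
Instead, Eve can move from $h$ to a vertex $d_{\mathbf{Y}}$ with $\mathbf{Y}\in H^w$.
These vertices lead to a common vertex, where she names a refutation $(\mathbf{j},\mathbf{Y}')$ by moving to a vertex of Adam.
He moves to the vertex $d'_{\mathbf{Y}'}$ or to one of the vertices $d_{t,j_t}$ with $t\in[w]$, and then the play enters a checker.
Each of the vertices $d_{\mathbf{Y}}$, $d'_{\mathbf{Y}}$ and $d_{t,j}$ has its own key color, which we denote like the vertex.
The circuit accepts $(J,C,Q)$ if there is a tuple $\mathbf{Y}$ with $d_{\mathbf{Y}}\in Q$ such that
\begin{itemize}
\item $d'_{\mathbf{Y}}\in Q$, or
\item for some $t\in[w]$, we have $Y_t\subseteq C$ and $d_{t,j}\in Q$ for some $j\in J$.
\end{itemize}
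The last condition on $j$ is computed once for each~$t$.
So the circuit has size $O(wR)$ plus a constant that depends on $w$ and~$B$.
The game can be built in polynomial time, and its target sets have at most three vertices.

\medskip
\noindent\textit{Eve wins if $\psi$ is unsatisfiable.}
By offering unvisited colors, she obtains in every row~$j$ the colors of some set $T_j\in H$ of columns.
The assignment encoded by these sets falsifies a clause.
So there is a refutation $(\mathbf{j},\mathbf{Y})$ with $Y_t=T_{j_t}$ for all~$t$.
She moves to $d_{\mathbf{Y}}$ and names this refutation.
If Adam moves to $d'_{\mathbf{Y}}$, she wins with the triple $(\emptyset,\emptyset,\set{d_{\mathbf{Y}},d'_{\mathbf{Y}}})$.
If he moves to $d_{t,j_t}$, she wins with $(\set{j_t},Y_t,\set{d_{\mathbf{Y}},d_{t,j_t}})$.

\medskip
\noindent\textit{Adam wins if $\psi$ is satisfiable.}
Let $T_1,\dots,T_R\in H$ encode a satisfying assignment.
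Every offer in row~$j$ meets~$T_j$, and Adam answers inside~$T_j$.
Eve loses unless she moves to some $d_{\mathbf{Y}}$ and names a refutation $(\mathbf{j},\mathbf{Y}')$.
If $\mathbf{Y}'\ne\mathbf{Y}$, Adam moves to $d'_{\mathbf{Y}'}$, and the circuit rejects every triple that uses only visited keys.
Otherwise, $Y_t\ne T_{j_t}$ for some~$t$, and he moves to $d_{t,j_t}$.
Now Eve wins only if all colors of $\set{j_t}\times Y_t$ have been visited, which is not the case.

\medskip
\noindent\textit{The running time.}
For fixed $w$ and $B$, the number of colors is $k=(B+O(w))\,n/g+O(1)$.
The coefficient of $n$ tends to $1$ as $B$ grows.
So for every $w$ we can choose $B$ with $(2-\varepsilon)^k=O((2-\varepsilon/2)^n)$.
An algorithm as in the theorem would then decide satisfiability in time $O((2-\varepsilon/3)^n)$ for every~$w$, contrary to the hypothesis.
\end{proof}

\section{Adam's Memory for Target Sets of Constant Size}
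\label{sec:adam}

As in the games of L\"oding and Neider, we let Eve choose among many paths to a common vertex and force Adam to distinguish them.
The second task is easy with a checker.

\begin{lemma}[Quiz]
\label{lem:quiz}
Let $n<B$.
There is an acyclic arena, the \emph{quiz} with threshold~$n$, that has two vertices of each grid color and $O(R+B)$ new colors with at most three vertices each.
If the quiz is part of a game with no further colors, then the following holds for the finite plays that end at its entry and visit no new color.
\begin{enumerate}[label=(\alph*)]
\item If such a play visits at most $n$ colors in each row, then Adam can continue it so that he wins.
\item Suppose that two such plays are consistent with a winning strategy of Adam and visit exactly $n$ colors in each row.
If their sets of colors differ, then so do the memory states at their ends.
\end{enumerate}
\end{lemma}

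\begin{proof}
Eve first chooses a row~$j$ by passing a vertex with the key color~$d_j$.
Then she offers $n+1$ columns, and Adam chooses one of them, say~$p$, by passing a vertex with the key color~$d'_p$.
There is one such vertex for each row and each column.
The play then enters the checker for a circuit that accepts exactly if $d_j\in Q$ for some $j\in J$ and $d'_p\in Q$ for some $p\in C$.
By Lemma~\ref{lem:checker}, Eve wins if and only if the chosen color $(j,p)$ was visited before the quiz.

This gives (a), since every offer contains an unvisited color of row~$j$.
For (b), take a row in which the two plays differ.
Together, they visit at least $n+1$ of its colors.
Eve chooses this row and offers $n+1$ of these colors.
If the memory states were equal, Adam would give the same answer after both plays and lose one of them.
\end{proof}

\begin{example}[Adam needs $3^{k/3-O(\sqrt{k})}$ memory states; size three, acyclic]
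\label{ex:adam-three}
Let $R=B$ be a multiple of three, and divide every row into triples.
Eve visits one color of her choice from each triple, which takes one vertex per color.
Then the quiz with threshold $B/3$ follows.
The game has $B^2+O(B)$ colors, and by Lemma~\ref{lem:quiz} Adam wins it and needs at least $3^{B^2/3}$ states.
\end{example}

Larger blocks in place of the triples give a larger base.
But if the number of visited colors is fixed in every block, then each block loses a constant factor, and the base stays below~$2$.
To reach~$2$, we have to let these numbers vary and bound only their sum.
The arena cannot carry a large counter through the colored vertices, since each color has only a constant number of them.

We therefore store the numbers in the set of visited colors.
Every row is divided into levels that double in size.
Eve first visits a few colors of each level, and their positions encode how many colors she may visit in the blocks of the next level.
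Then she visits the remaining colors of her choice, starting with the largest level, so that no record is overwritten while it is still needed.
Before each block, she states what the records say, and Adam can punish a false statement.

\paragraph{Levels and plans.}
A \emph{cell} consists of $8$ colors.
A \emph{block} consists of $48$ pairs of cells, that is, of $768$ colors.
Every row consists of the \emph{levels} $1,\dots,L$, where level~$\ell$ has $2^\ell$ blocks and hence $N_\ell=768\cdot 2^\ell$ colors.
So $B=1536\,(2^L-1)$.

A block is \emph{rich} for a set~$S$ of colors if $S$ meets all its $96$ cells.
For a uniformly random subset of level~$\ell$, the blocks are rich independently, each with probability at least $1-96/256>1/2$.
So for at least half of the subsets, at least half of the blocks are rich.
Discard the full level, and let $n_\ell<N_\ell$ be a most frequent size among the remaining such subsets.
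We call those of size~$n_\ell$ \emph{good}.
Their number is at least
\begin{equation}
\label{eq:good}
(2^{N_\ell-1}-1)/N_\ell\ \ge\ 2^{N_\ell}/(4N_\ell).
\end{equation}

A \emph{plan} for level~$\ell$ declares $2^{\ell-1}$ of its blocks \emph{active} and gives every block~$\beta$ a \emph{quota} $c_\beta\in\set{0,\dots,768}$ such that
\begin{equation}
\label{eq:plan}
48\cdot 2^{\ell-1}+\sum_\beta c_\beta=n_\ell.
\end{equation}
The plan \emph{fits} a good set~$S$ if every active block~$\beta$ is rich for $S$ and has $|S\cap\beta|=c_\beta+48$, and every other block has $|S\cap\beta|=c_\beta$.
Every good set has a fitting plan, since a rich block contains at least $96$ of its colors.
We fix a good set~$S_1$ of level~$1$ and a plan~$\Pi_1$ that fits it.

A \emph{word} for level~$\ell$ is a string of $48\cdot 2^{\ell-1}$ bits, one for each pair of cells in an active block, in a fixed order.
Level $\ell+1$ has at most
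\[
(2\cdot 769)^{2^{\ell+1}}\ \le\ 2^{12\cdot 2^{\ell+1}}\ =\ 2^{48\cdot 2^{\ell-1}}
\]
plans.
So for $\ell<L$ we can fix a surjection $\dec_\ell$ from the words for level~$\ell$ onto the plans for level $\ell+1$.

A \emph{claim} for level~$\ell$ is a sequence $(x_1,\dots,x_{\ell-1})$ of words for the lower levels.
It determines the plans $\Pi_1,\dots,\Pi_\ell$ by $\Pi_{t+1}=\dec_t(x_t)$.
It also \emph{names} some cells: for every $t<\ell$ and every pair in an active block of~$\Pi_t$, the cell that the corresponding bit of $x_t$ selects.
The claim is \emph{true} at some point of a play if every named cell contains a visited color.

\paragraph{Ladders.}
The \emph{ladder} on disjoint sets $I_1,\dots,I_m$ of colors consists of two paths $u_0\to\dots\to u_{m-1}$ and $w_2\to\dots\to w_{m+1}$ of Eve and the edges $u_{t-1}\to w_{t+1}$ for $t\in[m]$ (Figure~\ref{fig:ladder}).
The entry~$u_0$ and the exit~$w_{m+1}$ are uncolored, and all other vertices $u_t$ and $w_t$ have the colors of~$I_t$.
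In the ladder, Eve skips exactly one of the sets, which she chooses, and visits all the others.
Each color has at most two vertices in it.

\begin{figure}[t]
\centering
\begin{tikzpicture}[game]
  \node[eve, initial] (u0) at (0,1.4) {$u_0$};
  \node[eve,c1] (u1) at (2,1.4) {$u_1$};
  \node[eve,c2] (u2) at (4,1.4) {$u_2$};
  \node[eve,c3] (u3) at (6,1.4) {$u_3$};
  \node[eve,c2] (w2) at (1,0) {$w_2$};
  \node[eve,c3] (w3) at (3,0) {$w_3$};
  \node[eve,c4] (w4) at (5,0) {$w_4$};
  \node[eve]    (w5) at (7,0) {$w_5$};
  \path[->]
    (u0) edge (u1) (u1) edge (u2) (u2) edge (u3)
    (w2) edge (w3) (w3) edge (w4) (w4) edge (w5)
    (u0) edge (w2) (u1) edge (w3) (u2) edge (w4) (u3) edge (w5);
\end{tikzpicture}
\caption{The ladder on four sets of colors, with one fill per set.}
\label{fig:ladder}
\end{figure}

\begin{example}[Adam needs $2^{k-o(k)}$ memory states; size $777$, acyclic]
\label{ex:adam}
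The game goes through the $R$ rows one after the other and then enters the quiz with threshold $n=n_1+\dots+n_L$.
For each row, there is first a \emph{marking step} for every block, in increasing order of levels, and then a \emph{filling step} for every block, in decreasing order of levels.

In a step for a block~$\beta$ of level~$\ell$, Eve makes a claim for level~$\ell$ by moving to an uncolored vertex of Adam; there is one such vertex for each step and each claim.
Adam either \emph{challenges} a named cell of the current row or \emph{accepts}.
If he accepts, the step continues as follows, where $\Pi_\ell$ is the plan determined by the claim.
\begin{itemize}
\item \emph{Marking.}
If $\beta$ is not active in~$\Pi_\ell$, the step ends.
Otherwise, for each of the $48$ pairs of cells of $\beta$ in turn, Eve visits one of its $16$ colors.
\item \emph{Filling.}
Eve visits at most $c_\beta$ colors of her choice from~$\beta$.
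For this, there are uncolored vertices $f_{p,c}$ with $1\le p\le 769$ and $0\le c\le 768$.
For $p\le 768$, there are edges $f_{p,c}\to f_{p+1,c}$ and, if $c\ge 1$, edges $f_{p,c}\to g_{p,c}\to f_{p+1,c-1}$, where $g_{p,c}$ has the $p$-th color of~$\beta$.
The play enters at $f_{1,c_\beta}$, and the step ends at the vertices $f_{769,c}$.
\end{itemize}
All claims of a step share these vertices.

If Adam challenges a cell~$\gamma$, the play enters the \emph{test} of~$\gamma$, which consists of three ladders.
The first is the ladder on the eight single colors of~$\gamma$.
The second is the ladder on the cells of the level of~$\gamma$, and it is shared by the tests of these cells.
The third is the ladder on all $RL$ levels of all rows, and it is shared by all tests.
It leads to a sink that has all new colors of the quiz.
\end{example}

The arena is acyclic.
A grid color has one vertex for marking, $768$ for filling, at most six in the tests and two in the quiz, so at most $777$ in total.
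Each of the $O(R+B)$ other colors has at most four vertices.

\begin{theorem}
\label{thm:adam}
For every~$k\ge 2$, there is an acyclic game~$\game$ with $k$ target sets of size at most $777$ that Adam wins and in which $\memA(\game)\ge 2^{k-O(\sqrt{k}\log k)}$.
\end{theorem}

\begin{proof}
We analyze the game of Example~\ref{ex:adam}.
Call a finite play \emph{honest} if it has not gone into a test or beyond the entry of the quiz, and every claim accepted in it was true when it was made.

\medskip
\noindent\textit{True claims are unique.}
Consider one row in an honest play.
We show by induction on $\ell$ that there is a claim $(x_1,\dots,x_{\ell-1})$ that is the only true claim for level~$\ell$ at all steps for the levels $\ell,\dots,L$.
For $\ell=1$, this is the empty claim.
If the statement holds for~$\ell$, then all steps for level~$\ell$ use the same plan~$\Pi_\ell$.
After the marking steps for this level, it therefore has exactly one visited color in each pair of each active block, and no other.
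Let the word~$x_\ell$ record the cells of these colors.
The level stays unchanged until its filling steps, which come after all steps for the higher levels.
At these steps, a claim for level $\ell+1$ is thus true if and only if it is $(x_1,\dots,x_\ell)$.

By~\eqref{eq:plan}, an honest play thus visits at most $n_\ell<N_\ell$ colors of level~$\ell$ in each row.
Moreover, at a step for level~$\ell$, every cell of a lower level of the current row contains at most one visited color.

\medskip
\noindent\textit{Tests are correct.}
Suppose that Adam challenges a cell~$\gamma$ at the end of an honest play.
We show that Eve can win if and only if $\gamma$ contains a visited color.
If it does, she skips this color in the first ladder, the cell~$\gamma$ in the second, and its level in the third.
Then she visits all colors.

If it does not, then $\gamma$ still has an unvisited color after the first ladder.
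So does every other cell of its level.
Hence, this level has an unvisited color after the second ladder.
So does every other level.
Therefore, some grid color is unvisited after the third ladder, and Eve loses.

\medskip
\noindent\textit{Adam wins.}
He accepts every true claim.
After a false claim, he challenges a named cell without a visited color and wins.
If all claims are true, the play reaches the quiz with at most $n$ visited colors in each row, and he wins by Lemma~\ref{lem:quiz}(a).

\medskip
\noindent\textit{He needs many states.}
Fix a winning strategy of Adam.
Since tests are correct, it accepts every true claim in an honest play.
Let $S$ be a set of grid colors that, in every row, agrees with $S_1$ on level~$1$ and is good on every other level.
We show that Eve can reach the quiz with exactly the colors of~$S$.

In each row, she takes $\Pi_1$ and plans $\Pi_2,\dots,\Pi_L$ that fit~$S$.
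She chooses words $x_\ell$ with $\dec_\ell(x_\ell)=\Pi_{\ell+1}$ for $\ell<L$, and any word~$x_L$.
At every step for level~$\ell$, she claims $(x_1,\dots,x_{\ell-1})$.
When she marks a pair, she visits a color of $S$ in the cell selected by~$x_\ell$, which exists because active blocks are rich.
When she fills a block~$\beta$, she visits the remaining $c_\beta$ colors of $S\cap\beta$.
All her claims are true, so Adam accepts them.

Each such set~$S$ has exactly $n$ colors in every row.
By Lemma~\ref{lem:quiz}(b), Adam needs a separate memory state for each of them.
By~\eqref{eq:good} and $L=O(\log B)$, their number is at least
\begin{equation}
\label{eq:count}
\Bigl(\prod_{\ell=2}^{L}\frac{2^{N_\ell}}{4N_\ell}\Bigr)^{R}\ \ge\ 2^{RB-O(R\log^2B)}.
\end{equation}
For large~$k$, choose $L$ such that $B=\Theta(\sqrt{k}\log k)$.
Take the largest $R$ for which the game has at most $k$ colors, and pad the game.
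Then $R=O(\sqrt{k}/\log k)$ and $RB\ge k-O(R+B)$, and the bound follows.
\end{proof}

\begin{remark}
The arenas in Theorems~\ref{thm:three} and~\ref{thm:adam} have $R\cdot 2^{O(B)}$ vertices, because they have a vertex for every offer and every claim.
With $B=\Theta(\log k)$, their size is polynomial in~$k$.
The two counts $2^{RB-R\log(B+1)}$ and~\eqref{eq:count} are then still $2^{k-o(k)}$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have determined how the growth rate of Eve's memory depends on the size of the target sets.
It is $\sqrt[3]{3}$ for size two, or $\sqrt{2}$ if the arena is also acyclic, and it is $2$ from size three on.
For Adam, the growth rate is $2$ from size $777$ on at the latest, even on acyclic arenas.

The difference between sizes two and three comes down to the pigeonhole principle.
Three plays that meet a set of two vertices have a vertex that two of them share, and this makes the majority vote of Lemma~\ref{lem:majority} work.
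With a third vertex, two can address the color by its row and column, and one is left for the game itself.

Our results leave some questions.
We do not know whether the factor $k^4$ in Theorem~\ref{thm:cyclic} can be replaced by a constant.
Theorems~\ref{thm:three} and~\ref{thm:seth} use cycles, and we do not know whether they hold on acyclic arenas.
Finally, we have not determined the least size for which Adam can need $2^{k-o(k)}$ states.
For size three, our lower bound on his growth rate is $\sqrt[3]{3}$.

\paragraph{AI statement.}
The results and the text of this paper were produced by an AI system (Claude, Anthropic).

\end{document}
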